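\documentclass[11pt, draftcls, onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\def\E{\operatorname{E}}
\def\tr{\operatorname{tr}}
\def\diag{\operatorname{diag}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}
\title{A Unified Duality Theorem for Gaussian and Lattice Coding over Acyclic Gaussian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine what happens to a general class of coding schemes when the flow of an acyclic Gaussian network is reversed. The network may have any topology and may contain messages, correlated sources, known interference, finite-rate links, and finite-alphabet fading that is known only locally. There is one quadratic cost, such as the total power. The schemes use Gaussian test channels, linear symbol-by-symbol mappings, time sharing, simultaneous compression, and simultaneous decoding of integer combinations of lattice codewords. They subsume the nondegenerate Gaussian instances of the unified scheme of Lee and Chung in which each codebook has its own index.

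We show that the achievable regions of a network and of its transpose are described by the same function and differ only by an explicit entropy term that does not depend on the network. If every codebook has one encoder and one decoder, this term vanishes and the two regions coincide, for arbitrary unicast traffic and any mixture of analog and digital relaying in the class. A codebook of dimension $a$ with $m$ decoders loses at most $(a/2)\log m$ under reversal, to be paid in message rate or in link rate. In general, no code can improve this constant. The duality is between achievable regions, not capacity regions.
\end{abstract}

\section{Introduction}

In network information theory, problems often come in pairs that are related by reversing the flow of information. The best understood pair consists of the Gaussian multiple access channel (MAC) and broadcast channel (BC). When the channel matrices are transposes of each other and the total power is the same, successive cancellation on the former and dirty paper coding on the latter achieve the same region \cite{VJG,VT}. A scheme found for one problem thus yields a scheme for the other. One would like to know whether this is a property of these two channels or of Gaussian networks in general.

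So far, exact statements of this kind have been proved one model at a time. They are known for amplify-and-forward relays \cite{JGH,LLL}, linear feedback \cite{BSW}, two-hop networks with compressing relays \cite{LLPY}, the sum rate of integer forcing \cite{HNS}, and linear precoding with distributed channel knowledge \cite{MBG}. Lim, Kim, and Kim \cite{LKK} observed an operational duality between noisy network coding and distributed decode-and-forward, and Liu \emph{et al.} \cite{LLPY} asked whether a duality of rate expressions exists for general networks. Linear codes over linear deterministic networks can always be reversed \cite{RPV}, but the Gaussian case has an additional obstacle. Gaussian codebooks are nearly optimal for the one-to-many interference channel and not for its reverse, where lattices are used instead \cite{BPT}. Wang and Tse \cite{WT} met a similar mismatch for interference channels with conferencing and conjectured that lattices would remove it.

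Lee and Chung \cite{LC} provided a language in which the general question can be asked. They proved one coding theorem for all acyclic networks, specialized it to acyclic Gaussian networks (AGNs), and defined three types of dual network. Type III reverses the order of the nodes and swaps inputs with outputs. Their duality theorem shows that the achievability conditions of dual networks have the same shape. However, the conditions are evaluated under unrelated distributions, so the theorem does not say that any rate achieved on one side is achieved on the other.

In this paper, we make type-III duality quantitative for every AGN with one quadratic cost. We define a class of schemes with Gaussian test channels, linear mappings, and time sharing, in which a codebook may have several encoders and several decoders. Our results for this class are as follows.
\begin{itemize}
\item \emph{General codebooks:} The regions achieved on a network and on its transpose are cut out by the same inequalities, except for one term. That term is the entropy of the Lagrange multipliers of the decoders on one side and of the encoders on the other (Theorem~\ref{thm:dual}).
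\item \emph{Pairwise codebooks:} If each codebook has one encoder and one decoder, the two regions are equal (Corollary~\ref{cor:pair}). This covers Gaussian Marton coding, Wyner--Ziv compression, amplify-and-forward, hybrid coding \cite{MLK}, and their combinations, with any unicast traffic and with feedback.
\item \emph{Shared codebooks:} Decoding one codeword at $m$ nodes is dual to decoding a sum of $m$ lattice codewords at one node. Reversal loses at most $\frac12\log m$ per dimension, in message rate or link rate, when it turns the former into the latter. It loses nothing in the other direction (Corollary~\ref{cor:shared}). The constant is the best possible (Example~\ref{ex:cf}).
\end{itemize}
For instance, the computation rate $\frac12\log(\frac1m+\mathsf{SNR})$ of \cite{WNPS,NG} turns out to be the transpose of Shannon's formula. Table~\ref{table} compares our setting with earlier ones.

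\begin{table}[h]
\caption{Duality results for Gaussian networks}
\label{table}
\begin{center}
\begin{tabular}{|l||l|l|}
\hline
Result & Network & Coding \\ \hline\hline
\cite{VJG,VT} & MAC and BC & Successive cancellation, dirty paper coding \\ \hline
\cite{JGH,LLL} & Multihop & Amplify-and-forward relays \\ \hline
\cite{BSW} & MAC and BC with perfect feedback & Linear feedback \\ \hline
\cite{LLPY} & Two hops, one of them digital & Compressing relays \\ \hline
\cite{HNS} & MAC and BC & Integer forcing (sum rate) \\ \hline
\cite{MBG} & One hop, local channel knowledge & Linear precoding \\ \hline
This paper & Any AGN, local channel knowledge & Schemes of Section~\ref{sec:coding} \\ \hline
\end{tabular}
\end{center}
\end{table}

The main idea is to regard a codeword as an element of a linear system, with a noise source at each encoder and a variance constraint at each decoder. The support function of the achievable region can then be written in a form that is invariant under transposition. The tools are known. We use the reversal of linear systems as in \cite{RPV}, the greedy algorithm for submodular functions \cite{Edmonds,Lovasz}, and a triangular version of the identity behind weighted MMSE algorithms \cite{CACC,SRLH}. Liu \emph{et al.} \cite{LLPY} found in their setting that the multipliers of compression constraints become quantization noises, and the same happens here. Our code combines lattice binning \cite{ZSE,KZ} and compute-and-forward \cite{NG}. It is analyzed by the method of \cite{YAG}, with a flatness argument in the spirit of \cite{LLBS}.

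Section~\ref{sec:framework} defines networks and their duals. Section~\ref{sec:coding} presents the class of schemes and its coding theorem. Section~\ref{sec:duality} proves the duality theorem, Section~\ref{sec:app} gives applications, and Section~\ref{sec:conclusion} concludes.

\subsection{Notation}
Logarithms are natural, and $[i:j]=\{i,\ldots,j\}$. We write $A^t$ and $|A|$ for the transpose and determinant of a matrix, and $\succeq$ for the positive semidefinite order. If the blocks of $A$ are indexed by a set $W$ and $T\subseteq W$, then $A[T]$ is the principal submatrix with blocks in $T$, and $|A[\emptyset]|=1$. For a vector $\alpha$, we let $\alpha(T)=\sum_{w\in T}\alpha_w$. The entropy of a probability vector is denoted by $\mathbb{H}(\cdot)$, and differential entropy by $h(\cdot)$.

\section{Framework}\label{sec:framework}

\subsection{Point-to-point scenarios}
Suppose that node 1 observes $Y_1$ and forms a scalar codeword symbol $U=fY_1+\hat Z$, where $\hat Z\sim\mathcal N(0,\Sigma)$. Node 2 predicts $U$ from $Y_2$, with an error $\hat J=U+f'Y_2$ of variance $K$. We call $\delta=\frac12\log(\Sigma/K)$ the \emph{margin} of the codeword. For the best $f'$, it equals $I(U;Y_2)-I(U;Y_1)$.
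\begin{itemize}
\item In dirty paper coding, $Y_2=X_1+Y_1+Z$ with $Z\sim\mathcal N(0,1)$. Taking $X_1=\hat Z$, $\Sigma=P$, and $f=-f'=P/(1+P)$ gives $\delta=\frac12\log(1+P)$. A positive margin carries a message.
\item In Wyner--Ziv coding, $Y_2$ is side information. Taking $f=1$ gives $K=\operatorname{Var}(Y_1|Y_2)+\Sigma$. The margin is negative, and $-\delta$ is the required link rate.
\end{itemize}
A codeword therefore has a noise at its beginning and a variance constraint at its end. A physical channel has a cost at its beginning and a noise at its end. Transposing a linear system exchanges the points where noise is injected with the points where variance is measured. It thus maps each of these two elements to an element of the same kind that points the other way.

\subsection{General scenarios}
An $N$-node AGN is given by
\begin{align}
\begin{bmatrix}Y\\ J\end{bmatrix}=\begin{bmatrix}H&G\\ L&L'\end{bmatrix}\begin{bmatrix}X\\ Z\end{bmatrix}. \label{eq:net}
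\end{align}
Here $X=(X_1,\ldots,X_N)$ and $Y=(Y_1,\ldots,Y_N)$ collect the real vectors sent and received by the nodes, $Z\sim\mathcal N(0,\mathbf I)$, and $H$ is strictly block lower triangular. The vector $Z$ contains all noises, sources, and interference. The cost is $\|J\|^2$. The matrix in (\ref{eq:net}) may depend on a fading state $\Xi$, which takes finitely many values and is independent of $Z$. Node $k$ observes a function $\Xi_k$ of $\Xi$. The pair $(\Xi,Z)$ is i.i.d.\ over channel uses. Every AGN of \cite[Sec.~VI]{LC} with a nonnegative quadratic form as its cost can be written in this way, by eliminating earlier outputs from each channel equation.

Messages and links are attached to codebooks. A \emph{pattern} specifies, for each codebook $w\in[1:\nu]$,
\begin{enumerate}
\item a dimension $a_w\ge1$,
\item nonempty sets $\cE_w,\cD_w\subseteq[1:N]$ of encoders and decoders, and
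\item integers $c_w(k,j)$ for $k\in\cD_w$ and $j\in\cE_w$, which vanish unless $j<k$.
\end{enumerate}
We let $W_k=\{w:k\in\cE_w\}$ and $D_k=\{w:k\in\cD_w\}$. A pattern is \emph{pairwise} if every codebook has one encoder, one decoder, and coefficient one.

Fix rates $R_w,C_w\ge0$ and a block length $n$, and let $p_w=\lceil e^{nR_w}\rceil$ and $q_w=\lfloor e^{nC_w}\rfloor$. Each $j\in\cE_w$ has a message $m_{w,j}\in\mathbb Z_{p_w}$, and each $k\in\cD_w$ wants $\sum_jc_w(k,j)m_{w,j}$. Each $j\in\cE_w$ also puts a symbol $s_{w,j}\in\mathbb Z_{q_w}$ on a noiseless link, from which $k\in\cD_w$ receives $\sum_jc_w(k,j)s_{w,j}$. For a pairwise pattern, these are ordinary unicast messages and bit pipes. In general, the link can be implemented by bit pipes of rate $C_w$ from the encoders to the decoders, and it is absent if $C_w=0$. A codebook with several encoders and unit coefficients carries an ordinary message when all encoders but one use the message zero.

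The nodes act in the order $1,\ldots,N$. Node $k$ maps $(Y_k^n,\Xi_k^n)$, its messages, its link outputs, and common randomness to $X_k^n$, its link inputs, and its estimates. The code \emph{fails} if an estimate is wrong or if $\frac1n\sum_i\|J_i\|^2>P$. The triple $(R,C,P)$ is \emph{achievable} if there are codes whose failure probability tends to zero uniformly over the message values. For any given message distribution, the common randomness can then be fixed.

The \emph{dual network} has the node order $N,\ldots,1$, the same $\Xi_k$ at node $k$, and the equations
\begin{align}
\begin{bmatrix}Y^*\\ J^*\end{bmatrix}=\begin{bmatrix}H&G\\ L&L'\end{bmatrix}^t\begin{bmatrix}X^*\\ Z^*\end{bmatrix},\qquad Z^*\sim\mathcal N(0,\mathbf I).
\end{align}
The \emph{dual pattern} has $\cE_w^*=\cD_w$, $\cD_w^*=\cE_w$, $c_w^*(j,k)=c_w(k,j)$, and the same dimensions. Thus every message and every link is reversed.

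\subsection{Examples}
\begin{example}[Channel networks]
Let $G=\mathbf I$, $L=\mathbf I$, and $L'=0$. Then $Y=HX+Z$ and the cost is the total power. The dual is $Y^*=H^tX^*+Z^*$, again with the total power as its cost. For general $G$ and $L$, the noise covariance $GG^t$ and the cost matrix $L^tL$ change places.
\end{example}

\begin{example}[Causal networks]
A causal network, possibly with cycles, becomes an AGN when it is unfolded over $B$ blocks \cite{LC}. Node $(k,b+1)$ receives $\sum_jH_{kj}X_{j,b}+Z_{k,b}$, together with a real vector from $(k,b)$ that represents memory. The memory connection has neither noise nor cost, so the same is true of its transpose. After the block index is reversed, the dual is therefore the unfolding of the causal network with matrix $H^t$.
\end{example}

\section{Coding Theorem}\label{sec:coding}
As in \cite{LC}, each node decodes, compresses, and applies a symbol-by-symbol mapping. The difference is that all encoders of a codebook use the same lattice. Encoder $j$ of codebook $w$ produces $U_{w,j}\in\mathbb R^{a_w}$, and decoder $k$ recovers
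\begin{align}
V_{w,k}=\sum_{j\in\cE_w}c_w(k,j)U_{w,j}. \label{eq:wire}
\end{align}
Let $U_k=(U_{w,k}:w\in W_k)$ and $V_k=(V_{w,k}:w\in D_k)$. A set $\omega$ of coding parameters consists of the following, where every matrix of node $k$ is a function of $\Theta_k=(Q,\Xi_k)$:
\begin{enumerate}
\item a time-sharing variable $Q$ with finite alphabet, independent of $(\Xi,Z)$;
\item matrices $\Sigma_k\succ0$, which are the covariances of the quantization noises $\hat Z_k\sim\mathcal N(0,\Sigma_k)$, where $Z,\hat Z_1,\ldots,\hat Z_N$ are independent given $(Q,\Xi)$;
\item node matrices $F_k$ of the form
\begin{align}
\begin{bmatrix}X_k\\ U_k\\ \hat J_k\end{bmatrix}=F_k\begin{bmatrix}Y_k\\ V_k\\ \hat Z_k\end{bmatrix},\qquad
F_k=\begin{bmatrix}F_k^{11}&F_k^{12}&F_k^{13}\\ F_k^{21}&F_k^{22}&\mathbf I\\ F_k^{31}&\mathbf I&0\end{bmatrix}; \label{eq:node}
\end{align}
\item matrices $K_k\succ0$ such that $K_k\succeq\E[\hat J_k\hat J_k^t\mid\Theta_k]$.
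\end{enumerate}
The three rows of (\ref{eq:node}) are the symbol-by-symbol mapping, the test channel, and the error in predicting $V_k$ from $Y_k$. By acyclicity, (\ref{eq:net}), (\ref{eq:wire}), and (\ref{eq:node}) determine the joint distribution of all variables.

Let $\cR$ be the closure of the set of pairs $(\alpha+\beta,P)$, where $\alpha,\beta\in\mathbb R^\nu$, such that for some $\omega$ we have $\E\|J\|^2\le P$ and, for $k\in[1:N]$,
\begin{align}
\alpha(T)&\le\tfrac12\E\log|\Sigma_k[T]|&&\text{for all nonempty }T\subseteq W_k, \label{eq:cover}\\
\beta(S)&\le\tfrac12\E\log|K_k^{-1}[S]|&&\text{for all nonempty }S\subseteq D_k. \label{eq:pack}
\end{align}
Here $K_k^{-1}[S]$ is a submatrix of the inverse. The vector $\delta=\alpha+\beta$ collects the margins.

\begin{theorem}\label{thm:code}
For an AGN and a pattern, $(R,C,P)$ is achievable if there exists $(\delta,P')\in\cR$ such that $P'<P$ and $R_w-C_w<\delta_w$ for all $w$.
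\end{theorem}

\begin{remark}
Inequalities (\ref{eq:cover}) govern simultaneous compression and (\ref{eq:pack}) govern simultaneous decoding. A node that does not know all of $\Xi$ sees non-Gaussian errors, and (\ref{eq:pack}) uses only their second moments.
\end{remark}

\begin{IEEEproof}
Choose $\omega$, $\alpha$, and $\beta$ that satisfy (\ref{eq:cover}), (\ref{eq:pack}), $\E\|J\|^2<P$, and $\alpha_w+\beta_w>R_w-C_w$. By lowering every $\alpha_w$ and $\beta_w$, we may assume that (\ref{eq:cover}) and (\ref{eq:pack}) are strict and that
\[
\lambda_w:=\alpha_w-R_w=-\beta_w-C_w .
\]
Fix a small $\epsilon>0$. We use Siegel's theorem \cite{Siegel}: for $d\ge2$, the lattices of covolume $v$ in $\mathbb R^d$ carry a unique $SL_d(\mathbb R)$-invariant probability measure, and under this measure
\begin{align}
\E\sum_{x\in\Lambda\setminus\{0\}}g(x)=\frac1v\int g(x)\,dx \label{eq:siegel}
\end{align}
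for every measurable $g\ge0$.

\subsubsection{Codebook generation}
Independently for each $w$, draw $\Lambda_w\subset\mathbb R^{na_w}$ from the invariant measure with covolume $(2\pi e)^{na_w/2}e^{n\lambda_w}$. Draw uniformly random surjective homomorphisms $\phi_w:\Lambda_w\to\mathbb Z_{p_w}$ and $\psi_w:\Lambda_w\to\mathbb Z_{q_w}$. Their kernels have indices $p_w$ and $q_w$ and have invariant distributions, so (\ref{eq:siegel}) applies to each of them. For $j\in\cE_w$, draw independent dithers $O_{w,j}$ uniformly from a fundamental cell of $\ker\phi_w$. Draw $Q^n$ i.i.d. All of this is common randomness.

\subsubsection{Operation at node $k$}
At position $i$, the matrices are evaluated at $\Theta_{k,i}$. Let $\Pi_i=K_k(\Theta_{k,i})^{-1}$, and let $\mathcal B_k$ be the set of sequences $z^n$ such that
\begin{align}
\sum_{i=1}^n(\Pi_iz_i)_S^t\,(\Pi_i[S])^{-1}(\Pi_iz_i)_S\le(1+\epsilon)\,n\,a(S)\quad\text{for all nonempty }S\subseteq D_k. \label{eq:B}
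\end{align}
For $w\in D_k$, let $\bar O_{w,k}=\sum_jc_w(k,j)O_{w,j}$. Node $k$ looks for a unique $v^n=(v_w^n:w\in D_k)$ with two properties. First, each $v^n_w-\bar O_{w,k}$ lies in $\Lambda_w$ and is mapped by $\psi_w$ to the output of link $w$. Second, $(v_i+F_k^{31}Y_{k,i})_{i=1}^n\in\mathcal B_k$. The node then outputs the estimates $\phi_w(v_w^n-\bar O_{w,k})$ and uses $v^n$ as $V_k^n$. If there is no unique such sequence, it uses zeros.

Next, consider the countably many $\hat z^n$ for which the second row of (\ref{eq:node}) gives
\begin{align}
U_{w,k}^n-O_{w,k}\in\phi_w^{-1}(m_{w,k})\quad\text{for all }w\in W_k. \label{eq:coset}
\end{align}
Node $k$ draws one of them with probability proportional to $f_k(\hat z^n)$, where $f_k$ is the density of $\prod_i\mathcal N(0,\Sigma_k(\Theta_{k,i}))$. It puts $\psi_w(U_{w,k}^n-O_{w,k})$ on link $w$ and sends the sequence $X_k^n$ given by the first row of (\ref{eq:node}).

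\subsubsection{Error analysis}
By (\ref{eq:wire}) and (\ref{eq:coset}), the true $V_k^n$ has the first of the two properties above and yields the correct estimates. It therefore suffices to study the \emph{genie-aided} run, in which each node continues with the true $V_k^n$. If every decoder returns $V_k^n$ in that run, the actual run coincides with it.

Define also an \emph{ideal} run. In it, node $k$ uses the true $V_k^n$, first draws $\hat Z_k^n\sim f_k$, and then defines its dithers by (\ref{eq:coset}). In this run, the variables of (\ref{eq:net}), (\ref{eq:wire}), and (\ref{eq:node}) are i.i.d.\ over positions and independent of $(\Lambda_w,\phi_w,\psi_w)_w$.

The dithers of node $k$ are not used by earlier nodes, so in both runs they can be drawn when node $k$ acts. In the genie-aided run they are uniform. In the ideal run, their density given the past is a translate of
\[
\bar f_k(x)=\sum_{y\in\prod_{w\in W_k}\ker\phi_w}f_k(x+y).
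\]
Given the past and the dithers, $\hat Z_k^n$ has the same distribution in both runs. Let $\Delta_k$ be the total variation distance of $\bar f_k$ from the uniform density. It depends only on $\Theta_k^n$ and the kernels. Coupling the two runs node by node, we bound the failure probability by
\begin{align}
\sum_k\E\Delta_k+\sum_k\Pr(\text{node $k$ does not return }V_k^n)+\Pr\Big(\frac1n\sum_i\|J_i\|^2>P\Big), \label{eq:err}
\end{align}
where the probabilities refer to the ideal run. The last term tends to zero by the law of large numbers. Appendices~\ref{app:cover} and~\ref{app:pack} show that the other two do so for sufficiently small $\epsilon$. None of these bounds depends on the message values.
\end{IEEEproof}

Our parameters include neither superposition nor nonunique decoding. The next proposition shows that nothing is lost by this. Appendix~\ref{app:LC} recalls the conditions of \cite{LC} and gives the proof.

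\begin{proposition}\label{prop:LC}
Consider an AGN without fading and a Gaussian instance of \cite[Corollary~1]{LC}, with finite differential entropies, that supports the rates $(R,C)$ at mean cost $P$. After some codebooks that no node decodes uniquely are discarded, there is a pattern for which $(\delta,P)\in\cR$ with $\delta_w>R_w-C_w$ for all $w$. In this pattern, each codebook keeps its dimension and its encoder and has unit coefficients. Its decoders include every node that decoded it uniquely and are among the nodes that decoded it uniquely or nonuniquely.
\end{proposition}

\section{Duality}\label{sec:duality}
Let $\cR^*$ denote the region $\cR$ of the dual network with the dual pattern. In this section, we describe $\cR$ and $\cR^*$ by one function.

For given node matrices and a given state, (\ref{eq:net}), (\ref{eq:wire}), and (\ref{eq:node}) form an acyclic linear system. Let $\Psi$ be its overall matrix, so that
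\[
(J,\hat J_1,\ldots,\hat J_N)=\Psi\,(Z,\hat Z_1,\ldots,\hat Z_N).
\]

\begin{lemma}\label{lem:transpose}
The matrices $F_k^t$ are node matrices for the dual network with the dual pattern, and their overall matrix is $\Psi^t$.
\end{lemma}
\begin{IEEEproof}
The form (\ref{eq:node}) is preserved by transposition. Consider the directed acyclic graph whose vertices are the scalar variables and whose edge weights are the coefficients in (\ref{eq:net}), (\ref{eq:wire}), and (\ref{eq:node}). Each entry of $\Psi$ is the sum, over the paths from an input to an output, of the products of the edge weights. Reverse all edges and rename $(X,Y,U,V,Z,J,\hat Z,\hat J)$ as $(Y^*,X^*,V^*,U^*,J^*,Z^*,\hat J^*,\hat Z^*)$. The result is the graph of the dual system, and every path keeps its weight.
\end{IEEEproof}

Assign a weight $\mu_{w,j}\ge0$ to each encoder $j\in\cE_w$ and a weight $\eta_{w,k}\ge0$ to each decoder $k\in\cD_w$. We call $(\mu,\eta)$ \emph{balanced} if, for every $w$,
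\[
\sum_{j\in\cE_w}\mu_{w,j}=\sum_{k\in\cD_w}\eta_{w,k}=:\tau_w .
\]
A dot in a subscript denotes the vector obtained by varying that index. For $A\succ0$ with blocks indexed by $W$ and for $x\in\mathbb R_+^W$, let
\[
\ell_x(A)=\frac12\int_0^\infty\log\big|A[\{w:x_w>s\}]\big|\,ds .
\]
Define
\begin{align}
\Phi(\mu,\eta)=\sup\ \E\Big[\sum_k\ell_{\mu_{\cdot,k}}(\Sigma_k)+\sum_k\ell_{\eta_{\cdot,k}}(\Omega_k)-\tr\big(\bar\Omega\,\Psi\,\bar\Sigma\,\Psi^t\big)\Big]\in(-\infty,\infty], \label{eq:Phi}
\end{align}
where $\bar\Sigma=\diag(\mathbf I,\Sigma_1,\ldots,\Sigma_N)$ and $\bar\Omega=\diag(\mathbf I,\Omega_1,\ldots,\Omega_N)$. The supremum is over $F_k$, $\Sigma_k\succ0$, and $\Omega_k\succ0$ that are functions of $\Xi_k$, where $\Omega_k$ has the size of $K_k$. Finally, let
\[
\kappa(\eta)=\sum_{w,k}\frac{a_w\eta_{w,k}}2\log\frac{2e}{\eta_{w,k}},
\]
with zero weights contributing zero, and define $\kappa(\mu)$ in the same way. We can now state the main theorem.

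\begin{theorem}\label{thm:dual}
For every AGN and every pattern,
\begin{align}
\cR&=\Big\{(\delta,P):\sum_w\tau_w\delta_w\le P+\Phi(\mu,\eta)+\kappa(\eta)\ \text{ for all balanced }(\mu,\eta)\Big\}, \label{eq:R}\\
\cR^*&=\Big\{(\delta,P):\sum_w\tau_w\delta_w\le P+\Phi(\mu,\eta)+\kappa(\mu)\ \text{ for all balanced }(\mu,\eta)\Big\}. \label{eq:Rstar}
\end{align}
The two descriptions differ only through
\begin{align}
\kappa(\eta)-\kappa(\mu)=\sum_{w:\tau_w>0}\frac{a_w\tau_w}2\Big(\mathbb H\Big(\frac{\eta_{w,\cdot}}{\tau_w}\Big)-\mathbb H\Big(\frac{\mu_{w,\cdot}}{\tau_w}\Big)\Big). \label{eq:gap}
\end{align}
\end{theorem}

\begin{remark}
The difference (\ref{eq:gap}) does not depend on the gains, the fading, the cost, or the integer coefficients.
\end{remark}

\begin{remark}
No step of the proof changes the node matrices. The theorem therefore remains true if they are confined, for each value of $Q$, to a given family on one side and to the transposed family on the other. The matrix $\Omega_k$, which prices the prediction error of node $k$, becomes its quantization noise covariance in the dual network.
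\end{remark}

The proof uses the following identity.

\begin{lemma}\label{lem:var}
Let $K\succ0$ have blocks of sizes $a_w$, $w\in W$, and let $x\in\mathbb R_+^W$. Then
\[
\ell_x(K^{-1})=\sup_{\Omega\succ0}\big(\ell_x(\Omega)-\tr(\Omega K)\big)+\sum_w\frac{a_wx_w}2\log\frac{2e}{x_w}.
\]
\end{lemma}
\begin{IEEEproof}
Give each scalar coordinate $i$ the weight $x_i$ of its block, and sort the coordinates by decreasing weight. Write $\Omega=BB^t$ and $K^{-1}=AA^t$, where $A$ and $B$ are lower triangular with positive diagonals. The minors in the definition of $\ell_x$ are leading minors, so $\ell_x(\Omega)=\sum_ix_i\log B_{ii}$, and similarly for $K^{-1}$. Put $B=A\Gamma$. Then $\Gamma$ ranges over all lower triangular matrices with positive diagonal. Since $A^tKA=\mathbf I$,
\[
\ell_x(\Omega)-\tr(\Omega K)=\ell_x(K^{-1})+\sum_ix_i\log\Gamma_{ii}-\sum_{i,j}\Gamma_{ij}^2 .
\]
It is best to take $\Gamma$ diagonal, and $\sup_{t>0}(x_i\log t-t^2)=\frac{x_i}2\log\frac{x_i}{2e}$.
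\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:dual}]
Give each encoder its own variable $\alpha_{w,j}$ and each decoder its own variable $\beta_{w,k}$. Let $\mathcal G$ be the set of $(\alpha,\beta,P')$ such that, for some $\omega$, we have $\E\|J\|^2\le P'$ and the vectors $\alpha_{\cdot,k}$ and $\beta_{\cdot,k}$ satisfy (\ref{eq:cover}) and (\ref{eq:pack}) for each $k$. This set is nonempty, and it is convex by time sharing. It is preserved when a coordinate of $\alpha$ or $\beta$ is lowered or $P'$ is raised.

First, we show that for all nonnegative weights,
\begin{align}
\sup_{\mathcal G}\ (\mu\cdot\alpha+\eta\cdot\beta-P')=\Phi(\mu,\eta)+\kappa(\eta). \label{eq:support}
\end{align}
If $f$ is submodular with $f(\emptyset)=0$ and $x\ge0$, the maximum of $x\cdot y$ subject to $y(T)\le f(T)$ for all $T$ equals $\int_0^\infty f(\{w:x_w>s\})\,ds$ \cite{Edmonds,Lovasz}. The right sides of (\ref{eq:cover}) and (\ref{eq:pack}) are submodular, since up to modular terms they are averages of Gaussian entropies. Hence the left side of (\ref{eq:support}) equals
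\[
\sup_\omega\ \E\Big[\sum_k\ell_{\mu_{\cdot,k}}(\Sigma_k)+\sum_k\ell_{\eta_{\cdot,k}}(K_k^{-1})-\|J\|^2\Big].
\]
This objective is an average over $Q$, so $Q$ may be taken to be constant. Apply Lemma~\ref{lem:var} for each $k$ and each value of $\Xi_k$. The constants add up to $\kappa(\eta)$. For fixed $\Omega_k$, the infimum of $\E\tr(\Omega_kK_k)$ over the admissible $K_k$ is $\E[\hat J_k^t\Omega_k\hat J_k]$. Given $\Xi$, the inputs of the linear system have covariance $\bar\Sigma$, so
\[
\E\Big[\|J\|^2+\sum_k\hat J_k^t\Omega_k\hat J_k\Big]=\E\tr\big(\bar\Omega\Psi\bar\Sigma\Psi^t\big).
\]
This proves (\ref{eq:support}).

Next, we prove (\ref{eq:R}). If $\alpha_{w,j}=\alpha_w$, $\beta_{w,k}=\beta_w$, and the weights are balanced, then $\mu\cdot\alpha+\eta\cdot\beta=\sum_w\tau_w(\alpha_w+\beta_w)$. By (\ref{eq:support}), $\cR$ is contained in the right side of (\ref{eq:R}), which is closed.

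Conversely, let $(\delta,P)\notin\cR$. Since $\cR$ is closed, $(\delta-\epsilon\mathbf 1,P+\epsilon)\notin\cR$ for some $\epsilon>0$. Thus $\mathcal G$ is disjoint from the affine space
\[
\mathcal L=\big\{(\alpha,\beta,P'):\ \alpha_{w,j}=s_w,\ \ \beta_{w,k}=\delta_w-\epsilon-s_w,\ \ P'=P+\epsilon,\ \ s\in\mathbb R^\nu\big\}.
\]
By the separating hyperplane theorem, there is a nonzero $(\mu,\eta,\gamma)$ such that the supremum of $\mu\cdot\alpha+\eta\cdot\beta-\gamma P'$ over $\mathcal G$ is at most its infimum over $\mathcal L$. Both are then finite. Finiteness of the supremum gives $\mu,\eta,\gamma\ge0$, and finiteness of the infimum shows that $(\mu,\eta)$ is balanced. Therefore
\[
\sup_{\mathcal G}\ (\mu\cdot\alpha+\eta\cdot\beta-\gamma P')\le\tau\cdot\delta-\gamma P-\epsilon\Big(\gamma+\sum_w\tau_w\Big)<\tau\cdot\delta-\gamma P .
\]
Since $P'\ge0$ on $\mathcal G$, the strict inequality between the outer terms survives a small increase of $\gamma$. We may thus assume $\gamma>0$ and rescale so that $\gamma=1$. By (\ref{eq:support}), $(\delta,P)$ violates one of the inequalities in (\ref{eq:R}).

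Finally, apply (\ref{eq:R}) to the dual network, where $\eta$ weights the encoders and $\mu$ weights the decoders. The bounds are $P+\Phi^*(\eta,\mu)+\kappa(\mu)$, where $\Phi^*$ is the function (\ref{eq:Phi}) of the dual. The map $(F_k,\Sigma_k,\Omega_k)\mapsto(F_k^t,\Omega_k,\Sigma_k)$ is a bijection between the variables of the two suprema. It preserves the objective, by Lemma~\ref{lem:transpose} and the identity $\tr(\bar\Sigma\Psi^t\bar\Omega\Psi)=\tr(\bar\Omega\Psi\bar\Sigma\Psi^t)$. Hence $\Phi^*(\eta,\mu)=\Phi(\mu,\eta)$, which gives (\ref{eq:Rstar}). Equation (\ref{eq:gap}) follows from
\[
\sum_k\eta_{w,k}\log\frac{2e}{\eta_{w,k}}=\tau_w\log\frac{2e}{\tau_w}+\tau_w\,\mathbb H\Big(\frac{\eta_{w,\cdot}}{\tau_w}\Big)
\]
and the same identity for $\mu$.
\end{IEEEproof}

For a pairwise pattern, both entropies in (\ref{eq:gap}) vanish.

\begin{corollary}\label{cor:pair}
For every AGN and every pairwise pattern, $\cR=\cR^*$. Hence Theorem~\ref{thm:code} gives exactly the same message rates, link rates, and cost for the network and for its dual.
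\end{corollary}

\begin{corollary}\label{cor:shared}
For every AGN and every pattern, let $g_w=\frac{a_w}2\log|\cD_w|$. If $(\delta,P)\in\cR$, then $(\delta-g,P)\in\cR^*$. Hence, if $(R,C,P)$ satisfies the condition of Theorem~\ref{thm:code}, then $(R^*,C^*,P)$ is achievable in the dual network whenever
\[
R_w^*-C_w^*\le R_w-C_w-g_w\quad\text{for all }w.
\]
In particular, reversal loses nothing if every codebook has one decoder.
\end{corollary}
\begin{IEEEproof}
By (\ref{eq:gap}), $\kappa(\eta)-\kappa(\mu)\le\sum_w\tau_wg_w$. Now compare (\ref{eq:R}) with (\ref{eq:Rstar}), and apply Theorem~\ref{thm:code} to the dual.
\end{IEEEproof}

\begin{remark}\label{rem:links}
If $R_w\ge g_w$, the loss can be taken from the message, and no additional link is needed for codebook $w$. Otherwise, Corollary~\ref{cor:shared} asks for an additional link rate of at most $g_w$. By Proposition~\ref{prop:LC}, the corollary also applies to Gaussian schemes that use superposition and nonunique decoding.
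\end{remark}

\section{Applications}\label{sec:app}

\subsection{Pairwise codebooks}

\begin{example}[Uplink and downlink]
In the MAC $Y=\sum_kH_kX_k+Z$, give each user one codebook with $X_k=U_k=\hat Z_k$. With MMSE prediction, $K^{-1}=\diag(\Sigma_k^{-1})+[H_1\ H_2\ \cdots]^t[H_1\ H_2\ \cdots]$, and (\ref{eq:cover}) and (\ref{eq:pack}) give
\[
\delta(S)\le\frac12\log\Big|\mathbf I+\sum_{k\in S}H_k\Sigma_kH_k^t\Big|.
\]
In the dual BC, they give
\[
\delta(T)\le h(U_T)-\sum_{k\in T}h(U_k|Y_k),
\]
which is Marton coding with Gaussian auxiliaries. Corollary~\ref{cor:pair} reduces to the duality of \cite{VJG,VT}. If we insert relays, each sharing a codebook and a link with the central node, we obtain the counterpart of \cite{LLPY} for multiple antennas and simultaneous processing. The corollary continues to apply when the relays hear each other, mix quantized and analog signals, serve several unrelated sessions, or know only part of the fading.
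\end{example}

Since the dual scheme is an actual code, a converse for one network limits the whole class of schemes on the other.

\begin{example}[Broadcast channel with feedback]
Consider the two-user scalar Gaussian BC with independent noises and perfect feedback, unfolded over any number of blocks. The feedback is a real-valued connection from the receivers to the transmitter with neither noise nor cost. The dual is a MAC with such connections from the receiver to the transmitters, and these can be simulated with output feedback.

By Corollary~\ref{cor:pair}, every rate pair that Theorem~\ref{thm:code} gives for the BC with a pairwise pattern and $C=0$ is achievable on this MAC with the same total power. In the proof of Theorem~\ref{thm:code}, the energy of each transmitter concentrates, so it can be capped at a negligible cost in error probability. Ozarow's converse \cite{Ozarow} then places the pair in the union of his regions over all splits of the power. Linear feedback already achieves this union on the BC \cite{BSW}. Hence no pairwise scheme of Section~\ref{sec:coding}, however it mixes quantization, binning, and analog feedback, improves on linear feedback for this channel.
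\end{example}

The next example contains no messages.

\begin{example}[Vector Witsenhausen problem \cite{GS}]
For $\sigma,\rho>0$, let
\[
Y_1=\sigma Z_1,\qquad Y_2=\sigma Z_1+X_1+Z_2,\qquad J=(\sigma Z_1+X_1+X_2,\ \rho X_1).
\]
The dual network is
\[
Y_2^*=Z_1^*,\qquad Y_1^*=Z_1^*+X_2^*+\rho Z_2^*,\qquad J^*=\big(\sigma(Z_1^*+X_2^*+X_1^*),\ X_2^*\big).
\]
Dividing the signals by $\rho$ and the cost by $\sigma^2\rho^2$ turns this into the original problem with parameters $(1/\rho,1/\sigma)$. Let $P(\sigma,\rho)$ be the infimum of the costs given by Theorem~\ref{thm:code} with pairwise patterns and $R=C=0$. This class contains the combinations of linear control and dirty paper coding. Corollary~\ref{cor:pair} gives the symmetry
\[
P(\sigma,\rho)=\sigma^2\rho^2\,P(1/\rho,1/\sigma).
\]
\end{example}

\subsection{Shared codebooks}

\begin{example}[Multicast and computation]\label{ex:cf}
Let one transmitter send a scalar codeword to $m$ receivers with outputs $X+Z_k$ and independent unit-variance noises. The margin $\frac12\log(1+P)$ is attained. In the dual network, $m$ transmitters with total power $P$ share the channel $Y^*=\sum_kX_k^*+Z^*$, and the receiver wants the sum of their messages. Corollary~\ref{cor:shared} gives every nonnegative rate below
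\[
\frac12\log(1+P)-\frac12\log m=\frac12\log\Big(\frac1m+\frac Pm\Big),
\]
which is the computation rate of \cite{WNPS,NG} with $\mathsf{SNR}=P/m$.

Now take any sequence of codes that achieves $(R,0,P)$ in the dual network. Let the messages be independent and uniform, and fix the common randomness. The energies of the transmitters are independent, so with probability at least $2^{-m}$ all of them are at least their medians. For large $n$, the medians therefore sum to at most $nP$. Thus some transmitter has energy at most $nP/m$ for at least half of its messages. Restrict it to these messages and reveal the other messages to the receiver. This gives a reliable point-to-point code, so $R\le\frac12\log(1+P/m)$.

As $P\to\infty$, every code therefore loses $\frac12\log m-o(1)$ under reversal. Using $a$ parallel channels gives $\frac a2\log m-o(1)$. Hence $g_w$ in Corollary~\ref{cor:shared} cannot be reduced in general, and the capacity regions of a network and its dual can differ.
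\end{example}

In a single hop, the additional links of Remark~\ref{rem:links} can be removed.

\begin{example}[Interference channels]
Consider an $m$-user Gaussian interference channel with any numbers of antennas and no fading. Take a Gaussian Han--Kobayashi type pattern: each codebook has one transmitter as its encoder, unit coefficients, and a set of receivers as its decoders that includes the intended one. Suppose that Theorem~\ref{thm:code}, with $C=0$, gives user $k$ the total rate $R^{(k)}$. Let $g^{(k)}$ be the sum of $g_w$ over the codebooks decoded by receiver $k$. We claim that on the transposed channel, with the same total power and no links, all users can simultaneously approach the rates $\max\{R^{(k)}-g^{(k)},0\}$ with uniform messages.

To see this, apply Corollary~\ref{cor:shared} with $R^*=R$ and $C^*=g$, where every encoder other than the intended one uses the message zero. Fix the common randomness. The link inputs of transmitter $k$ then partition its messages into at most $e^{ng^{(k)}}$ classes. Call a class large if it contains a fraction at least $e^{-ng^{(k)}}/(2m)$ of the messages. With probability at least $1/2$, all $m$ messages lie in large classes. Hence some tuple of large classes has a conditional failure probability at most twice the original one. On this tuple the link inputs are constant, so the links can be dropped.

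The loss does not depend on the gains. This gives a general form of the observation in \cite{BPT} that Gaussian superposition on one channel corresponds to lattice alignment on its reverse.
\end{example}

\section{Conclusion}\label{sec:conclusion}
We showed that, for Gaussian and lattice schemes with linear mappings and time sharing, the achievable regions of an AGN and of its transpose are governed by one function. The regions are equal for pairwise codebooks. For shared codebooks, their descriptions differ by an explicit entropy term, whose largest value cannot be avoided in general.

The theorem does not cover non-Gaussian test channels or nonlinear symbol-by-symbol mappings, and Proposition~\ref{prop:LC} does not treat the general index sharing of \cite[Theorem~1]{LC}. We also do not know whether, in multihop networks, the additional links for shared codebooks of low rate can always be traded for a bounded loss in message rate.

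\appendices

\section{Bounding the First Term in (\ref{eq:err})}\label{app:cover}
Fix $k$. For nonempty $T\subseteq W_k$, let $f_T$ be the marginal of $f_k$ on the blocks in $T$, and let
\[
h_T=\frac{a(T)}2\log(2\pi e)+\frac12\E\log|\Sigma_k[T]|.
\]
Let $v_T$ be the product of the covolumes of $\ker\phi_w$ over $w\in T$, with $v_\emptyset=1$, and let $v=v_{W_k}$. Since $p_w\le2e^{nR_w}$,
\[
v_T\le2^{|T|}(2\pi e)^{na(T)/2}e^{n\alpha(T)}.
\]

Let $u$ be the restriction of $f_k$ to the set on which $f_T(x_T)\le e^{-n(h_T-\epsilon)}$ for all nonempty $T$, and let $M=\int u$. Both depend only on $\Theta_k^n$, and $\E M\to1$ by the law of large numbers. Let $\bar u$ be the periodization of $u$, defined in the same way as $\bar f_k$. Integrating over a fundamental cell, we have
\[
\int\bar u^2=\sum_{y\in\prod_w\ker\phi_w}\int u(x)\,u(x+y)\,dx .
\]
Split the sum according to $T=\{w:y_w=0\}$, condition on $\Theta_k^n$, and apply (\ref{eq:siegel}) to the independent lattices outside $T$. The term $T=\emptyset$ has expectation $M^2/v$. A term with $T\ne\emptyset$ has expectation at most
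\[
\frac{v_T}v\int u(x)f_T(x_T)\,dx\le\frac{v_T}v\,e^{-n(h_T-\epsilon)}.
\]
By the Cauchy--Schwarz inequality,
\[
\E\Big\|\bar u-\frac Mv\Big\|_1^2\le\E\Big[v\int\bar u^2-M^2\Big]\le\sum_{T\ne\emptyset}v_T\,e^{-n(h_T-\epsilon)}.
\]
Since (\ref{eq:cover}) is strict, this tends to zero for small $\epsilon$. Finally, $2\Delta_k\le\|\bar u-M/v\|_1+2(1-M)$, so $\E\Delta_k\to0$.

\section{Bounding the Second Term in (\ref{eq:err})}\label{app:pack}
Fix $k$ and consider the ideal run. Since $\E[\hat J_k\hat J_k^t\mid\Theta_k]\preceq K_k$, each summand of (\ref{eq:B}) evaluated at $\hat J_{k,i}$ has conditional mean at most
\[
\tr\big((\Pi_i[S])^{-1}(\Pi_i\Pi_i^{-1}\Pi_i)[S]\big)=a(S).
\]
Hence, with probability tending to one, $\hat J_k^n\in\mathcal B_k$ and
\begin{align}
\frac1{2n}\sum_i\log|\Pi_i[S]|\ge\frac12\E\log|K_k^{-1}[S]|-\epsilon\quad\text{for all }S. \label{eq:typ}
\end{align}
Condition on $(\hat J_k^n,\Theta_k^n)$ with these two properties. This pair is independent of the lattices.

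The decoder can now fail only if $\hat J_k^n+y\in\mathcal B_k$ for some nonzero $y\in\prod_{w\in D_k}\ker\psi_w$. Let $S=\{w:y_w\ne0\}$. Then
\[
(\Pi_i(\hat J_{k,i}+y_i))_S=(\Pi_i\hat J_{k,i})_S+\Pi_i[S]\,y_{S,i}.
\]
So (\ref{eq:B}) confines $y_S$ to a fixed translate of the ellipsoid
\[
\sum_iy_{S,i}^t\,\Pi_i[S]\,y_{S,i}\le(1+\epsilon)\,n\,a(S),
\]
whose volume is at most $(2\pi e(1+\epsilon))^{na(S)/2}\prod_i|\Pi_i[S]|^{-1/2}$.

Since $q_w\ge e^{nC_w}/2$, the covolume of $\ker\psi_w$ is at least $\frac12(2\pi e)^{na_w/2}e^{-n\beta_w}$. By (\ref{eq:siegel}) and (\ref{eq:typ}), the expected number of such $y$ with support $S$ is at most
\[
2^{|S|}(1+\epsilon)^{na(S)/2}\exp\Big(n\Big(\beta(S)-\frac12\E\log|K_k^{-1}[S]|+\epsilon\Big)\Big).
\]
Since (\ref{eq:pack}) is strict, this tends to zero for small $\epsilon$. A union bound over $S$ completes the argument.

\section{Proof of Proposition~\ref{prop:LC}}\label{app:LC}
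In \cite[Corollary~1]{LC}, the sets $W_k$ are disjoint, and codebook $w$ has rate $r_w$ and is superposed on the codebooks in $A_w\subseteq[1:w-1]$. Node $k$ decodes the codebooks in $D_k$ uniquely and those in $B_k$ nonuniquely, all of which belong to earlier nodes. Call a set of codebooks \emph{closed} if it contains $A_w$ whenever it contains $w$. The sets $D_k$, $\bar D_k=D_k\cup B_k$, and $D_k\cup W_k$ are closed.

In a Gaussian instance, $U_{W_k}$ is a linear function of $(U_{D_k},Y_k)$ plus independent Gaussian noise of covariance $\Sigma_k$, and $X_k$ is linear in $(U_{D_k},U_{W_k},Y_k)$. Let $K_k$ be the covariance of $U_{\bar D_k}$ given $Y_k$. Our finiteness assumption means that $\Sigma_k$ and $K_k$ are nonsingular. The conditions are
\begin{align*}
r(T)-R(T)&>\sum_{w\in T}h(U_w|U_{A_w})-h(U_T|U_{D_k},Y_k),\\
r(S)-C(S)&<\sum_{w\in S}h(U_w|U_{A_w})-h(U_S|U_{\bar D_k\setminus S},Y_k).
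\end{align*}
The first is required for nonempty $T\subseteq W_k$ such that $T\cup D_k$ is closed. The second is required for $S\subseteq\bar D_k$ such that $S$ meets $D_k$ and $\bar D_k\setminus S$ is closed. The terms $R$ and $C$ arise when a message or a link input is attached to $U_w$, as in the Gelfand--Pinsker and Wyner--Ziv examples of \cite{LC}. Put
\[
\lambda_w=h(U_w|U_{A_w})-r_w-\frac{a_w}2\log(2\pi e),\qquad\alpha=\lambda+R,\qquad\beta=-\lambda-C .
\]
The conditions become the strict forms of (\ref{eq:cover}) and (\ref{eq:pack}) for these sets $T$ and $S$.

\emph{Nonunique decoding.} We follow the idea of \cite{BEK,BP}. For closed $\Gamma\subseteq\bar D_k$, let $\varphi(\Gamma)=-\beta(\Gamma)-\frac12\log|K_k[\Gamma]|$. Since $|K_k^{-1}[S]|=|K_k[\bar D_k\setminus S]|/|K_k|$, the decoding conditions say that $\varphi(\Gamma)<\varphi(\bar D_k)$ whenever $\Gamma\not\supseteq D_k$. Let $D_k'$ be an inclusion-minimal maximizer of $\varphi$. Then $D_k'\supseteq D_k$, and $\varphi(\Gamma)<\varphi(D_k')$ for every closed $\Gamma\subsetneq D_k'$. We can therefore replace $(D_k,B_k,K_k)$ by $(D_k',\emptyset,K_k[D_k'])$. The compression conditions are unchanged.

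\emph{Superposition.} Replace $U_w$ by $U_w+\sum_{w'\in A_w}M_{ww'}U_{w'}$, and let $M$ be the unit lower triangular matrix of this change of variables. Since $D_k$ and $D_k\cup W_k$ are closed, every node can compute the new variables and undo the change. The matrices $\Sigma_k$ and $K_k^{-1}$ become
\[
M[W_k]\,\Sigma_k\,M[W_k]^t\qquad\text{and}\qquad(M[D_k]^{-1})^t\,K_k^{-1}\,M[D_k]^{-1}.
\]
Their principal minors are positive polynomials in the free entries of $M$. For the sets $T$ and $S$ that occur in the conditions above, these minors do not change, because $M$ acts on each closed set with determinant one.

For any other nonempty $T\subseteq W_k$, there are $w\in T$ and $w'\in(A_w\cap W_k)\setminus T$. Set one entry of $M_{ww'}$ to $t$ and all other free entries to zero. View the minor as the Gram determinant of some members of a linearly independent family of vectors. The change adds to one of these members $t$ times a vector of the family that is not among them. The minor is thus a quadratic in $t$ with positive leading coefficient. For any other nonempty $S\subseteq D_k$, there are $w\in D_k\setminus S$ and $w'\in A_w\cap S$, and the same argument applies with $-t$ in the transposed position.

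Hence all remaining minors are nonconstant positive polynomials. Choose a ray on which none of their highest-degree homogeneous parts vanishes. Along this ray, they all tend to $+\infty$. For a suitable $M$, (\ref{eq:cover}) and (\ref{eq:pack}) therefore hold strictly for all nonempty $T$ and $S$.

\emph{Codebooks without a decoder.} Discard each such codebook, and replace its quantization noise in $X_k$ by its conditional mean given the remaining quantization noises of node $k$. This deletes an independent input from the linear system. It increases neither the cost nor any error covariance, and it leaves the remaining minors of $\Sigma_k$ unchanged.

The resulting parameters have the form (\ref{eq:node}), all inequalities are strict, and $\alpha+\beta=R-C$. Increasing $\alpha$ slightly completes the proof.

\begin{thebibliography}{99}

\bibitem{VJG} S.~Vishwanath, N.~Jindal, and A.~Goldsmith, ``Duality, achievable rates, and sum-rate capacity of Gaussian MIMO broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, 2003.

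\bibitem{VT} P.~Viswanath and D.~N.~C. Tse, ``Sum capacity of the vector Gaussian broadcast channel and uplink-downlink duality,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, 2003.

\bibitem{JGH} S.~A. Jafar, K.~S. Gomadam, and C.~Huang, ``Duality and rate optimization for multiple access and broadcast channels with amplify-and-forward relays,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, 2007.

\bibitem{LLL} A.~Liu, V.~K.~N. Lau, and Y.~Liu, ``Duality and optimization for generalized multi-hop MIMO amplify-and-forward relay networks with linear constraints,'' arXiv:1301.4729.

\bibitem{BSW} S.~Belhadj Amor, Y.~Steinberg, and M.~Wigger, ``MIMO MAC-BC duality with linear-feedback coding schemes,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015.

\bibitem{LLPY} L.~Liu, Y.-F. Liu, P.~Patil, and W.~Yu, ``Uplink-downlink duality between multiple-access and broadcast channels with compressing relays,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, 2021.

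\bibitem{HNS} W.~He, B.~Nazer, and S.~Shamai, ``Uplink-downlink duality for integer-forcing,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018.

\bibitem{MBG} L.~Miretti, E.~Bj\"ornson, and D.~Gesbert, ``Team MMSE precoding with applications to cell-free massive MIMO,'' \emph{IEEE Trans. Wireless Commun.}, vol.~21, 2022.

\bibitem{LKK} S.~H. Lim, K.~T. Kim, and Y.-H. Kim, ``Distributed decode--forward for relay networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017.

\bibitem{RPV} A.~Raja, V.~M. Prabhakaran, and P.~Viswanath, ``Reciprocity in linear deterministic networks under linear coding,'' arXiv:0907.1432.

\bibitem{BPT} G.~Bresler, A.~Parekh, and D.~N.~C. Tse, ``The approximate capacity of the many-to-one and one-to-many Gaussian interference channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.

\bibitem{WT} I-H. Wang and D.~N.~C. Tse, ``Interference mitigation through limited transmitter cooperation,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.

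\bibitem{LC} S.-H. Lee and S.-Y. Chung, ``A unified approach for network information theory,'' arXiv:1401.6023.

\bibitem{MLK} P.~Minero, S.~H. Lim, and Y.-H. Kim, ``A unified approach to hybrid coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015.

\bibitem{WNPS} M.~P. Wilson, K.~Narayanan, H.~D. Pfister, and A.~Sprintson, ``Joint physical layer coding and network coding for bidirectional relaying,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.

\bibitem{NG} B.~Nazer and M.~Gastpar, ``Compute-and-forward: Harnessing interference through structured codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.

\bibitem{Edmonds} J.~Edmonds, ``Submodular functions, matroids, and certain polyhedra,'' in \emph{Combinatorial Structures and Their Applications}. Gordon and Breach, 1970.

\bibitem{Lovasz} L.~Lov\'asz, ``Submodular functions and convexity,'' in \emph{Mathematical Programming: The State of the Art}. Springer, 1983.

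\bibitem{CACC} S.~S. Christensen, R.~Agarwal, E.~de~Carvalho, and J.~M. Cioffi, ``Weighted sum-rate maximization using weighted MMSE for MIMO-BC beamforming design,'' \emph{IEEE Trans. Wireless Commun.}, vol.~7, 2008.

\bibitem{SRLH} Q.~Shi, M.~Razaviyayn, Z.-Q. Luo, and C.~He, ``An iteratively weighted MMSE approach to distributed sum-utility maximization for a MIMO interfering broadcast channel,'' \emph{IEEE Trans. Signal Process.}, vol.~59, 2011.

\bibitem{ZSE} R.~Zamir, S.~Shamai, and U.~Erez, ``Nested linear/lattice codes for structured multiterminal binning,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, 2002.

\bibitem{KZ} Y.~Kochman and R.~Zamir, ``Joint Wyner--Ziv/dirty-paper coding by modulo-lattice modulation,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, 2009.

\bibitem{YAG} M.~H. Yassaee, M.~R. Aref, and A.~Gohari, ``Achievability proof via output statistics of random binning,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.

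\bibitem{LLBS} C.~Ling, L.~Luzzi, J.-C. Belfiore, and D.~Stehl\'e, ``Semantically secure lattice codes for the Gaussian wiretap channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.

\bibitem{Siegel} C.~L. Siegel, ``A mean value theorem in geometry of numbers,'' \emph{Ann. of Math.}, vol.~46, 1945.

\bibitem{Ozarow} L.~H. Ozarow, ``The capacity of the white Gaussian multiple access channel with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~30, 1984.

\bibitem{GS} P.~Grover and A.~Sahai, ``Witsenhausen's counterexample as assisted interference suppression,'' \emph{Int. J. Systems, Control and Communications}, vol.~2, 2010.

\bibitem{BEK} B.~Bandemer, A.~El~Gamal, and Y.-H. Kim, ``Optimal achievable rates for interference networks with random codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015.

\bibitem{BP} S.~Saeedi Bidokhti and V.~M. Prabhakaran, ``Is non-unique decoding necessary?'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.

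\end{thebibliography}
\end{document}
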